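\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=0.9in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}{\mathbf}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Convergence of Oja's principal component flow from one inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
J.-G. Liu and Z. Liu proved that the ODE of Oja's stochastic gradient ascent method converges from every orthogonal initial datum. They also determined its stable manifolds and bounded the rate of convergence to the stable equilibria. We deduce all three results from one elementary inequality. For each eigenvector we choose two vectors and evolve them by $e^{-\mb At}$ and $e^{\mb At}$. Their inner product is conserved, and this confines the eigenvector and one column of the solution, up to a fixed sign, to a ball of explicit and exponentially small diameter. The proof uses no Lyapunov function, no matrix factorization and no induction on the columns. It gives an explicit error bound for every initial datum and every time. We also correct a sign in the determinant formula for the limit.
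\end{abstract}
\maketitle

\section{Introduction}

Principal component analysis (PCA) asks for the leading eigenvectors of the covariance matrix $\mb A=\mathbb E[\mb x\mb x^T]$ of a centered random vector $\mb x\in\R^n$. An online method must find them while seeing the samples one at a time. The stochastic gradient ascent (SGA) method \cite{Oja,OK} stores an orthonormal frame. When a sample $\mb x$ arrives, it multiplies the frame by $\mb I+\eta\mb x\mb x^T$, where $\eta$ is the learning rate, and applies the Gram--Schmidt process.

\subsection{The differential equation of the SGA method}
Averaging the update and keeping the first order in $\eta$ leads to
\begin{equation}\label{eq:ode}
\dot{\mb q}_j=\mb A\mb q_j-(\mb q_j\cdot\mb A\mb q_j)\mb q_j-2\sum_{i<j}(\mb q_i\cdot\mb A\mb q_j)\mb q_i,\qquad j=1,\dots,n.
\end{equation}
We write $\mb Q=[\mb q_1,\dots,\mb q_n]=(q_{i,j})$ and take $\mb Q(0)=\mb Q_0\in O(n)$, $n\ge2$. As in \cite{LL}, the spectrum is simple and we work in an eigenbasis $\mb e_1,\dots,\mb e_n$:
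\[
\mb A=\diag\{\lambda_1,\dots,\lambda_n\},\qquad \lambda_1>\dots>\lambda_n.
\]

\subsection{Previous results}\label{sec:previous}
Let $\mb Q_0[1,\dots,m;\,k_1,\dots,k_m]$ be the matrix formed from the first $m$ rows and the columns $k_1,\dots,k_m$, \emph{in the order listed}. Put $\Delta_0=1$ and define recursively
\begin{equation}\label{eq:sigma}
\begin{gathered}
\sigma_m=\min\{k:\ \det\mb Q_0[1,\dots,m;\,\sigma_1,\dots,\sigma_{m-1},k]\ne0\},\\
\Delta_m=\det\mb Q_0[1,\dots,m;\,\sigma_1,\dots,\sigma_m],\qquad z_m=\Delta_m/\Delta_{m-1}.
\end{gathered}
\end{equation}
The main result of Liu and Liu \cite[Theorems 5.1--5.3]{LL} has three parts. First, every solution of \eqref{eq:ode} converges to a signed permutation matrix. Second, the limit is given by
\begin{equation}\label{eq:limit}
\mb q_{\sigma_m}(t)\to\sgn(z_m)\,\mb e_m,\qquad m=1,\dots,n.
\end{equation}
(The formula for $z_m$ printed in \cite{LL} orders the columns differently; see Remark \ref{rem:sign}.) Third, if no leading principal minor of $\mb Q_0$ vanishes, then
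\begin{equation}\label{eq:LLrate}
|q_{i,j}^2(t)-\delta_{i,j}|\le Ce^{-2\nu_{\min(i,j)}t},\qquad
\nu_k=\min_{1\le l\le\min(k,n-1)}(\lambda_l-\lambda_{l+1}).
\end{equation}
They obtain convergence from a Lyapunov function and LaSalle's principle. They identify the limit by an induction resting on a Cholesky-type solution formula and two lemmas on ranks, and they prove the rate by a further induction.

The shortest earlier route that we know comes from numerical linear algebra. The matrix $\mb Q^T\mb A\mb Q$ follows the Toda flow, which is the continuous form of the QR algorithm \cite{Symes,DNT}. So Wilkinson's convergence proof \cite{Wilkinson} applies; see also \cite{HT}. That route has four steps.
\begin{enumerate}[(a)]
\item Identify $\mb Q(t)$ with the orthogonal factor in the QR factorization of $e^{\mb At}\mb Q_0$.
\item Construct by successive elimination the Bruhat factorization $\mb Q_0=\mb L\mb P\mb U$, with $\mb L$ unit lower triangular, $\mb P$ a permutation matrix and $\mb U$ upper triangular.
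\item Observe that $e^{\mb At}\mb Le^{-\mb At}\to\mb I$, and pass to the limit by uniqueness and continuity of the QR factorization.
\item To obtain \eqref{eq:LLrate}, follow the errors through the Gram--Schmidt process, column by column.
\end{enumerate}
In related work, the Bruhat order describes the phase portrait of the Toda flow \cite{CSS}, and triangular factorizations give charts that linearize it \cite{LSMT}. Oja's subspace flow for nonsymmetric matrices is treated in \cite{TO}, and entrywise convergence of subspace iteration in \cite{Zhao}.

\subsection{Main results}
We prove that for every $\mb Q_0\in O(n)$, every $m$ and every $t\ge0$,
\begin{equation}\label{eq:intro}
\|\mb q_{\sigma_m}(t)-\sgn(z_m)\mb e_m\|^2\le\sum_{i\ne m}c_{m,i}^2\,e^{-2|\lambda_i-\lambda_m|t}.
\end{equation}
The numbers $c_{m,i}$ come from two linear systems in the entries of $\mb Q_0$ and do not depend on the eigenvalues. Global convergence, \eqref{eq:limit} and \eqref{eq:LLrate} can all be read off from \eqref{eq:intro}. The inequality also covers trajectories that tend to unstable equilibria, and its decay rate involves only the gaps next to $\lambda_m$.

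The proof treats each eigenvector on its own. Of step (a) we keep only the motion of the subspaces $\spn\{\mb q_1,\dots,\mb q_k\}$. In place of (b) we ask when one row of $\mb Q_0$ becomes independent of the rows above it. Steps (c) and (d) are both replaced by the inequality $a+1/a\ge2$ for $a>0$.

Two ideas are borrowed. The first is that a subspace moved by a matrix has its orthogonal complement moved by the inverse transpose. This duality is classical in the geometric theory of the QR algorithm \cite{PP,Watkins}. The second is the rescaling by $e^{\pm\lambda_mt}$, which is that of the power method and of step (c). Indeed, our two vectors could be taken to be a row of $\mb L^{-1}$ and a column of $\mb L$, although we never construct $\mb L$. What we add is the pairing of the two vectors and the resulting ball estimate, which we have not found in the literature.

Section \ref{sec:prelim} describes the motion of the subspaces. Section \ref{sec:conv} proves \eqref{eq:intro} and draws the consequences. The appendix contains a short determinant calculation that matches our notation with \eqref{eq:sigma}. It also covers the Landau--Lifshitz--Gilbert variants of the flow that are included in \cite[Theorem 5.1]{LL}. For those variants we keep the Lyapunov argument and claim nothing new.

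\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
The norm $\|\cdot\|$ is Euclidean, and the span of the empty set is $\{\mb 0\}$. We write $E$ for the set of signed permutation matrices, and
\[
V_k(t)=\spn\{\mb q_1(t),\dots,\mb q_k(t)\},\qquad 0\le k\le n.
\]
The vector $\mb r_i^{k}\in\R^k$ consists of the first $k$ entries of the $i$th row of $\mb Q_0$.

\subsection{Reformulation of the equation}
Let $\mb T=(\tau_{i,j})$ be the upper triangular matrix with $\mb T+\mb T^T=2\mb Q^T\mb A\mb Q$. Then \eqref{eq:ode} reads
\begin{equation}\label{eq:matrix}
\dot{\mb Q}=\mb A\mb Q-\mb Q\mb T.
\end{equation}

\begin{lemma}\label{lem:flag}
The solution exists for all $t\ge0$ and stays in $O(n)$. For every $k$,
\[
V_k(t)^\perp=e^{-\mb At}\,V_k(0)^\perp,\qquad V_k(t)=e^{\mb At}\,V_k(0).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:matrix}, $\mb G=\mb Q^T\mb Q-\mb I$ solves the linear equation $\dot{\mb G}=-\mb T^T\mb G-\mb G\mb T$ with $\mb G(0)=\mb0$. Hence $\mb G\equiv\mb 0$, and the solution is global because it is bounded.

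Let $\mb w\perp V_k(0)$. The functions $y_j=\mb q_j(t)\cdot e^{-\mb At}\mb w$, $j\le k$, solve the linear system $\dot y_j=-\sum_{i\le j}\tau_{i,j}y_i$ with zero initial data, so they vanish. Thus $e^{-\mb At}V_k(0)^\perp\subset V_k(t)^\perp$, and the dimensions agree. Taking orthogonal complements gives the second identity.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

\subsection{Convergence to equilibria}
Fix $m$. Let $s=s_m$ be the least $k\ge1$ such that
\[
\mb r_m^k\notin\spn\{\mb r_1^k,\dots,\mb r_{m-1}^k\}.
\]
It exists because the rows of $\mb Q_0$ are independent.

\begin{lemma}\label{lem:pair}
There are numbers $c_{m,i}$, $i\ne m$, such that
\[
\mb u_m:=\mb e_m+\sum_{i<m}c_{m,i}\mb e_i\in V_{s-1}(0)^\perp,\qquad
\mb v_m:=\mb e_m+\sum_{i>m}c_{m,i}\mb e_i\in V_s(0).
\]
\end{lemma}

\begin{proof}
By minimality of $s$ there is a relation $\mb r_m^{s-1}+\sum_{i<m}c_{m,i}\mb r_i^{s-1}=\mb0$, which is an empty condition if $s=1$. It says that $\mb u_m\cdot\mb q_k(0)=0$ for $k<s$. By the choice of $s$, some $\mb y\in\R^s$ has $\mb r_i^s\cdot\mb y=0$ for $i<m$ and $\mb r_m^s\cdot\mb y=1$. Take $\mb v_m=\sum_{k\le s}y_k\mb q_k(0)$, whose $i$th coordinate is $\mb r_i^s\cdot\mb y$.
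\end{proof}

\begin{theorem}[convergence]\label{thm:main}
The number $\zeta_m:=\mb u_m\cdot\mb q_{s_m}(0)$ is nonzero, and for all $t\ge0$,
\begin{equation}\label{eq:main}
\|\mb q_{s_m}(t)-\sgn(\zeta_m)\mb e_m\|^2\le\sum_{i\ne m}c_{m,i}^2\,e^{-2|\lambda_i-\lambda_m|t}.
\end{equation}
Consequently $m\mapsto s_m$ is a permutation, and $\mb Q(t)$ converges to a point of $E$.
\end{theorem}

\begin{proof}
Put
\begin{align*}
\mb u&=e^{\lambda_mt}e^{-\mb At}\mb u_m=\mb e_m+\sum_{i<m}c_{m,i}e^{-|\lambda_i-\lambda_m|t}\mb e_i,\\
\mb v&=e^{-\lambda_mt}e^{\mb At}\mb v_m=\mb e_m+\sum_{i>m}c_{m,i}e^{-|\lambda_i-\lambda_m|t}\mb e_i.
\end{align*}
By Lemma \ref{lem:flag}, $\mb u$ is a combination of $\mb q_s(t),\dots,\mb q_n(t)$, and $\mb v$ is a combination of $\mb q_1(t),\dots,\mb q_s(t)$. Computing $\mb u\cdot\mb v$ in the two orthonormal bases $(\mb e_i)$ and $(\mb q_k(t))$ gives
\begin{equation}\label{eq:pairing}
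1=\mb u\cdot\mb v=(\mb u\cdot\mb q_s(t))\,(\mb v\cdot\mb q_s(t)).
\end{equation}
So the continuous function $a(t)=\mb u\cdot\mb q_s(t)$ never vanishes, and it keeps the sign of $a(0)=\zeta_m$. For the unit vector $\mb q=\sgn(\zeta_m)\mb q_s(t)$ we therefore have $\mb q\cdot\mb u=|a|$ and $\mb q\cdot\mb v=1/|a|$. Hence
\[
(\mb q-\mb u)\cdot(\mb q-\mb v)=2-|a|-\frac1{|a|}\le0,\qquad\text{while}\qquad(\mb e_m-\mb u)\cdot(\mb e_m-\mb v)=0.
\]
The condition $(\mb x-\mb u)\cdot(\mb x-\mb v)\le0$ means $\|\mb x-\frac12(\mb u+\mb v)\|\le\frac12\|\mb u-\mb v\|$. Thus $\mb q$ and $\mb e_m$ lie in one ball of diameter $\|\mb u-\mb v\|$, so $\|\mb q-\mb e_m\|\le\|\mb u-\mb v\|$. This is \eqref{eq:main}.

A column has at most one limit, so $s_1,\dots,s_n$ are distinct. Therefore \eqref{eq:main} accounts for every column.
\end{proof}

At a point of $E$ the matrix $\mb Q^T\mb A\mb Q$ is diagonal and equals $\mb T$, so the point is an equilibrium. By the theorem there are no others in $O(n)$.

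\subsection{Stable manifolds}
Theorem \ref{thm:main} already determines the limit from $\mb Q_0$. The next lemma, proved in Section \ref{sec:det}, expresses the answer in the notation \eqref{eq:sigma}.

\begin{lemma}\label{lem:det}
For every $m$ we have $\sigma_m=s_m$ and $z_m=\zeta_m$.
\end{lemma}

\begin{theorem}[stable manifolds]\label{thm:stable}
For every $\mb Q_0\in O(n)$, both \eqref{eq:intro} and \eqref{eq:limit} hold. If $\mb Q^*\in E$ has $\eps_m\mb e_m$ as its column number $\pi_m$, then its stable manifold is
\[
\{\mb Q_0\in O(n):\ \sigma_m(\mb Q_0)=\pi_m\text{ and }\sgn z_m(\mb Q_0)=\eps_m\text{ for all }m\}.
\]
Moreover, $\sigma_m$ and $\sgn z_m$ are constant along each trajectory.
\end{theorem}

\begin{proof}
Lemma \ref{lem:det} turns \eqref{eq:main} into \eqref{eq:intro}, and letting $t\to\infty$ gives the limit. The last assertion holds because all points of a trajectory have the same limit.
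\end{proof}

\begin{remark}\label{rem:sign}
In \cite{LL}, $z_m$ is used as the first nonzero entry left in row $m$ after elimination by the earlier rows, which is our $\zeta_m$. The determinant formula in \cite[Lemma 5.3]{LL}, however, sorts the columns increasingly. This multiplies $z_m$ by $(-1)^{\#\{k<m:\,\sigma_k>\sigma_m\}}$. The order in \eqref{eq:sigma} is the one for which \eqref{eq:limit} is true. For example, at the equilibrium $\mb Q_0=[\mb e_2,\mb e_1]$ we have $\sigma_2=1$ and $\mb q_1(t)\equiv+\mb e_2$, while the sorted formula gives $z_2=-1$.
\end{remark}

\subsection{Convergence rate}
Let $\gamma_m=\min_{i\ne m}|\lambda_i-\lambda_m|$ and $C=\max_m\sum_{i\ne m}c_{m,i}^2$.

\begin{theorem}[exponential convergence]\label{thm:rate}
For every $\mb Q_0\in O(n)$, every $m$ and all $t\ge0$,
\[
\|\mb q_{\sigma_m}(t)-\sgn(z_m)\mb e_m\|^2\le Ce^{-2\gamma_mt}.
\]
If no leading principal minor of $\mb Q_0$ vanishes, then \eqref{eq:LLrate} holds with this $C$.
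\end{theorem}

\begin{proof}
The first bound follows from \eqref{eq:intro}. Under the hypothesis on the minors, \eqref{eq:sigma} gives $\sigma_m=m$ for all $m$. Let $k=\min(i,j)$. The entry $q_{i,j}$ lies in row $k$ or in column $k$, and both are unit vectors containing $q_{k,k}$. Hence
\[
|q_{i,j}^2-\delta_{i,j}|\le1-q_{k,k}^2=\sum_{l\ne k}q_{l,k}^2\le\|\mb q_k-\sgn(z_k)\mb e_k\|^2\le Ce^{-2\gamma_kt}.
\]
Finally $\gamma_k\ge\nu_k$, since $\gamma_k$ is one of the gaps in the minimum that defines $\nu_k$.
\end{proof}

\begin{remark}
Neither the exponent $\gamma_m$ nor the factor $1$ in front of the sum in \eqref{eq:main} can be improved. Let $\mb Q_0$ be the rotation by $\theta_0\in(0,\pi/2)$ in the plane of $\mb e_k$ and $\mb e_{k+1}$. Then $\mb Q(t)$ is the rotation by $\theta$, where $\tan\theta=e^{-(\lambda_k-\lambda_{k+1})t}\tan\theta_0$. For $m=k$ and $m=k+1$, \eqref{eq:main} becomes $2\sin(\theta/2)\le\tan\theta$, and the ratio of the two sides tends to $1$.
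\end{remark}

\begin{remark}
The stable equilibria are exactly the diagonal ones, so the hypothesis on the minors says that the limit is stable. Indeed, near a diagonal point of $E$ we have $s_m=m$ and constant signs $\sgn z_m$, and the two linear systems in Lemma \ref{lem:pair} are invertible. So the $c_{m,i}$ are continuous in $\mb Q_0$ and vanish at that point, and \eqref{eq:main} gives asymptotic stability. For any other $\mb Q^*\in E$, apply the Gram--Schmidt process to $\mb Q^*+\delta\mb I$ with small $\delta>0$. The resulting data tend to $\mb Q^*$ as $\delta\to0$. Their leading principal minors are nonzero, so their trajectories converge to diagonal matrices.
\end{remark}

\subsection{The case of \texorpdfstring{$p<n$}{p<n}}
The first $p$ equations of \eqref{eq:ode} involve only $\mb q_1,\dots,\mb q_p$. Given $p$ orthonormal initial vectors, extend them in any way to $\mb Q_0\in O(n)$. Then \eqref{eq:intro}, for those $m$ with $\sigma_m\le p$, gives the limit and the rate of each of the $p$ columns.

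\section{Appendix}

\subsection{The determinant formulas}\label{sec:det}

\begin{proof}[Proof of Lemma \ref{lem:det}]
Let $\mb R$ be the matrix whose $i$th row is $\mb u_i^T\mb Q_0$. This row is row $i$ of $\mb Q_0$ plus a combination of earlier rows, so $\mb R$ and $\mb Q_0$ have the same $m\times m$ minors in rows $1,\dots,m$. By Lemma \ref{lem:pair} and Theorem \ref{thm:main}, the first nonzero entry in row $i$ of $\mb R$ is $\zeta_i$, it stands in column $s_i$, and the $s_i$ are distinct.

A nonzero term in the expansion of $\det\mb R[1,\dots,m;\,s_1,\dots,s_{m-1},k]$ takes from each row $i$ a column $k_i\ge s_i$, where $k_1,\dots,k_m$ is a rearrangement of $s_1,\dots,s_{m-1},k$. Summing over $i$ gives $k\ge s_m$, with equality only if $k_i=s_i$ for all $i$. So the determinant is $0$ for $k<s_m$, and it is $\zeta_1\cdots\zeta_m\ne0$ for $k=s_m$. Thus $(s_m)$ satisfies the recursion \eqref{eq:sigma}, and $\Delta_m=\zeta_1\cdots\zeta_m$.
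\end{proof}

\subsection{The Landau--Lifshitz--Gilbert variants}
Let $\mb N=\diag\{\mu_1,\dots,\mu_n\}$ with $\mu_1>\dots>\mu_n$, and let $\mathcal E(\mb Q)=\tr(\mb N\mb Q^T\mb A\mb Q)$. Theorem 5.1 of \cite{LL} also asserts convergence, without identifying the limit or the rate, for equations on $O(n)$ of the form
\begin{equation}\label{eq:LLG}
\dot{\mb Q}=\mb H(\mb Q)+\mb F(\mb Q).
\end{equation}
Here $\mb F$ is either the field in \eqref{eq:matrix} or the Oja--Brockett field $\mb A\mb Q\mb N-\mb Q\mb N\mb Q^T\mb A\mb Q$. The Hamiltonian part $\mb H$ is a smooth tangent field along which the derivative of $\mathcal E$ vanishes. Nothing above depends on this extension. We include it for completeness, using the Lyapunov function of \cite{LL} but not the Riemannian metric constructed there.

\begin{proposition}
Every solution of \eqref{eq:LLG} converges to a point of $E$.
\end{proposition}

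\begin{proof}
Put $\mb B=\mb Q^T\mb A\mb Q=(b_{j,k})$. In both cases $\mb F=\mb Q\mb\Omega$, where $\mb\Omega$ is skew-symmetric and $\Omega_{j,k}=w_{j,k}b_{j,k}$ for $j>k$. The weight $w_{j,k}$ is $1$ in the first case and $\mu_k-\mu_j$ in the second. Hence
\[
\frac{\mathrm d\mathcal E}{\mathrm dt}=2\tr(\mb N\mb B\mb\Omega)=2\sum_{k<j}(\mu_k-\mu_j)\,w_{j,k}\,b_{j,k}^2\ge0.
\]
Equality holds only if $\mb B$ is diagonal, that is, only if $\mb Q\in E$. Since $O(n)$ is compact, the $\omega$-limit set of a solution is nonempty, connected and invariant. Since $\mathcal E$ is monotone along the solution, it is constant on this set. The set therefore lies in the finite set $E$, so it is a single point.
\end{proof}

\end{document}
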